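# Evaluation Complexity of Derivative-Free Data Fitting with Simulators That Are Smooth in the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls of a black-box simulator $\phi(x,w)$ are needed, in the worst case, to find an $\epsilon$-stationary point of a nonconvex least-squares problem with $n$ unknowns and $p$ data points whose features $w$ lie in $[0,1]^d$. The simulator and its square are assumed to have Lipschitz gradients in $x$. Their first and second derivatives in $x$ are assumed to have Hölder smoothness $\alpha>0$ and $\beta\in[0,\alpha]$ in $w$. For fixed $d,\alpha,\beta$, small $\epsilon$, and $n\ge C\epsilon^{-2}\log(1/\epsilon)$, the answer has order
$$n\epsilon^{-2}\min\{p,\epsilon^{-d/\alpha}\}^{(1-\beta/d)_+}\qquad\text{and}\qquad n\epsilon^{-2}\min\{p,\epsilon^{-2d/(2\alpha+d)}\}^{(1/2-\beta/d)_+}$$
for deterministic and randomized algorithms, respectively. A squared-logarithmic gap remains only at $\beta=d$ in the first case and $\beta=d/2$ in the second. The upper bounds hold for every $n$ and with unrelaxable bound constraints. They are attained by correcting earlier gradient estimates with surrogate models across the data points. The randomized upper bound also holds without knowledge of the features, with $n+p$ in place of $n$.

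**AMS classification:** 65K05, 65Y20, 90C26, 90C56, 90C60

## 1. Introduction

We study the cost of fitting a simulator to data when derivatives are unavailable and each residual requires its own simulator call. With $n$ unknowns and $p$ data points, building a linear model of every residual from scratch takes $p(n+1)$ calls. Much of this work appears to be redundant, since all residuals come from one simulator, run at different feature vectors.

Curtis, Dezfulian, and Wächter [7] turned this observation into a derivative-free optimization (DFO) method. They replace function values at interpolation points by a regression on stored evaluations, including evaluations made for other data points. They prove convergence and report savings in experiments, but they do not bound the savings. This leaves open how much any algorithm can gain from a shared simulator, and which property of the simulator governs the gain. We answer both questions for a single data set and a large number of unknowns.

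### 1.1. Contributions

Let the features have dimension $d$, and let the first and second derivatives with respect to the unknowns have smoothness $\alpha$ and $\beta$ in the features; Section 1.3 gives the precise assumptions. We prove the following orders for the worst-case number of calls (Theorems 3.3 and 4.4).

| Algorithms | Simulator calls | Critical value |
|---|---|---|
| deterministic | $n\epsilon^{-2}\min\{p,\epsilon^{-d/\alpha}\}^{(1-\beta/d)_+}$ | $\beta=d$ |
| randomized | $n\epsilon^{-2}\min\{p,\epsilon^{-2d/(2\alpha+d)}\}^{(1/2-\beta/d)_+}$ | $\beta=d/2$ |

At the critical value, the upper bound has an additional squared logarithm. The lower bounds require small $\epsilon$ and $n\ge C\epsilon^{-2}\log(1/\epsilon)$. They allow the algorithm to store all evaluations and to call the simulator at arbitrary features. In this regime, the table has three consequences.

- The exponent of $p$ depends on the smoothness of the *second* derivatives. The smoothness of the gradients only determines where the growth in $p$ stops.
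- Above the critical value, an arbitrarily large data set costs the same order of calls as one data point. Randomization halves the smoothness needed for this.
- If $\beta=0$, it is optimal among deterministic methods to estimate each gradient from scratch at the final accuracy. Neither stored evaluations nor a hierarchy of coarser surrogates can improve the order.

We also give a randomized method that does not use the features (Theorem 3.5). It attains the second row with $n+p$ in place of $n$. Without any smoothness in the features, its cost is controlled by the nuclear norm of differences of Jacobians.

### 1.2. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$. We set $[p]:=\{1,\dots,p\}$ and $t_+:=\max\{t,0\}$. The symbol $\nabla$ never includes derivatives with respect to $w$. The letters $c$ and $C$ denote positive constants that depend at most on $d,\alpha,\beta$ and may change from line to line.

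For $u:[0,1]^d\to\mathbb R^n$, let $|u|_0:=\sup_w\|u(w)\|$. For $s=k+\theta$ with an integer $k\ge0$ and $\theta\in(0,1]$, let $|u|_s$ be the largest $\theta$-Hölder constant of a partial derivative of $u$ of order $k$.

### 1.3. Problem Formulation

Let $\Omega\subseteq\mathbb R^n$ be a closed box with nonempty interior, possibly unbounded, and let $x_0\in\Omega$. Given data $(w_i,y_i)\in[0,1]^d\times[-1,1]$, consider
$$\min_{x\in\Omega}\ f(x):=\frac1p\sum_{i=1}^pf_i(x),\qquad f_i(x):=\tfrac12\big(\phi(x,w_i)-y_i\big)^2.$$
Let $J(x)\in\mathbb R^{p\times n}$ have rows $\nabla f_i(x)^T$, so that $\nabla f(x)$ is its mean row. As in [7], stationarity is measured by
$$\pi(x):=-\min\{\nabla f(x)^Ts:\ x+s\in\Omega,\ \|s\|\le1\}.$$
This equals $\|\nabla f(x)\|$ when $\Omega=\mathbb R^n$.

**Assumption 1.1.** One has $f(x_0)\le1$. For both $\psi=\phi$ and $\psi=\phi^2/2$, the function $\psi$ is differentiable in $x$, and
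$$|\nabla\psi(x,\cdot)-\nabla\psi(x',\cdot)|_0\le\|x-x'\|\quad\text{for all }x,x'\in\Omega.$$

**Assumption 1.2.** For given $\alpha>0$ and $\beta\in[0,\alpha]$, both choices of $\psi$ satisfy
$$|\nabla\psi(x,\cdot)|_\alpha\le1\quad\text{and}\quad|\nabla\psi(x,\cdot)-\nabla\psi(x',\cdot)|_\beta\le\|x-x'\|\quad\text{for all }x,x'\in\Omega.$$

The unit constants are a normalization. For example, if $\phi$ and its derivatives in $(x,w)$ up to order $k+1\ge2$ are bounded, then both assumptions hold after rescaling with $(\alpha,\beta)=(k,k-1)$. The observations $y_i$ need not depend smoothly on $w_i$. Under Assumption 1.1, every $\nabla f_i$ is $2$-Lipschitz.

An algorithm knows $\Omega$, $x_0$, the data, $\alpha$, $\beta$, and $\epsilon\in(0,1]$. A *call* returns the exact value $\phi(x,w)$ at an adaptively chosen point of $\Omega\times[0,1]^d$. All other computation is free.

Let $\mathcal N_{\rm det}$ be the smallest budget of calls with which a deterministic algorithm returns $\hat x$ satisfying $\pi(\hat x)\le\epsilon$, for all boxes, data, and simulators satisfying both assumptions. Define $\mathcal N_{\rm ran}$ likewise for randomized algorithms that succeed with probability at least $2/3$ on every instance. To treat both cases together, we write
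$$(\mathcal N,a,b):=\Big(\mathcal N_{\rm det},\frac\alpha d,\frac\beta d\Big)\ \text{ or }\ \Big(\mathcal N_{\rm ran},\frac\alpha d+\frac12,\frac\beta d+\frac12\Big),\qquad K:=\min\{p,\epsilon^{-1/a}\}.\tag{1}$$
Both rows of the table then read $n\epsilon^{-2}K^{(1-b)_+}$.

### 1.4. Literature Review

Model-based methods for least squares build one model per residual [6, 17], and the method of [14] updates only a random subset of these models. Without a relation among the data points, finite differences give the bound $O(np\epsilon^{-2})$. Recursive variance reduction gives $O(np+n\sqrt p\,\epsilon^{-2})$, or $O(n\epsilon^{-3})$ under bounded variance [9]. Already for $(\alpha,\beta)=(1,0)$, our randomized bound is $O(n\epsilon^{-2-d/(d+2)})$ for every $p$.

The closest algorithmic work is that of Jadbabaie, Makur, and Shah [13]. They estimate the gradient of an empirical risk anew in each iteration by local polynomial regression in the data. In our setting this approach costs $O(n\epsilon^{-2}\min\{p,\epsilon^{-d/\alpha}\})$ calls, which is the deterministic bound for $\beta=0$.

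Our method combines several established ideas. The exponents in (1) are Bakhvalov's rates for numerical integration [4]. Correcting a cheap model by an earlier accurate gradient is standard in model management and multilevel optimization [1, 10]. Nested and dyadic reference points are used for variance reduction in [3, 19], and the division of work among levels resembles multilevel Monte Carlo [12]. The featureless variant uses the randomized range finder of [11].

For one smooth function in high dimension, the lower bound $\Omega(n\epsilon^{-2})$ on exact function values is due to Xia and Yuan [16] and, for deterministic methods, Peng, Tang, and Jia [15]. Both build on the hidden chains of [5]. We borrow from [16] the splitting of the variables into chain and workspace coordinates, with a gate that opens only after an estimation problem is solved.

The known bounds of order $\sqrt p\,\epsilon^{-2}$ and $\epsilon^{-3}$ in [2, 9, 18] count gradients and impose smoothness only on average over the components. To embed an instance in a smooth simulator, we need uniform control of the deviations between components and of their first two derivatives, however long the chain is. The construction in Section 4 provides this control.

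### 1.5. Organization

Section 2 states the algorithmic framework. Section 3 constructs the surrogates and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. A Derivative-Free Framework with Nested Corrections

### 2.1. Algorithm Description

A *rule* is a deterministic or randomized procedure that estimates the mean row of a matrix $\Delta\in\mathbb R^{p\times n}$ from some of its rows and, possibly, some products $\Delta z$. Its *error* is the Euclidean distance between the estimate and the mean row. We apply rules to $\Delta=J(x)$ and $\Delta=J(x)-J(x')$, with fresh randomness each time.

One-sided differences inside $\Omega$ give a row of $J(x)$, to any prescribed accuracy, from $n+1$ calls. They give a product $J(x)z$ from $3p$ calls, because every $z$ is a difference of two feasible directions of the box at $x$.

**Algorithm 1: DFO with nested corrections**

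*Input:* an integer $H\ge0$ and rules $\mathcal Q_0,\dots,\mathcal Q_H$. Set $\eta:=\epsilon/12$ and $M:=\lceil144/\epsilon^2\rceil$.

For $k=0,\dots,M-1$:

1. Let $j$ be the largest element of $\{0,\dots,H\}$ such that $2^j$ divides $k$.
2. If $j=H$, set $g_k:=\mathcal Q_H(J(x_k))$. Otherwise, set $g_k:=g_{k-2^j}+\mathcal Q_j\big(J(x_k)-J(x_{k-2^j})\big)$.
3. Let $s_k$ minimize $g_k^Ts$ subject to $x_k+s\in\Omega$ and $\|s\|\le1$. Set $x_{k+1}:=x_k+\eta s_k$.

*Output:* with deterministic rules, an iterate $x_k$, $k<M$, that minimizes $|g_k^Ts_k|$. Otherwise, a uniformly random one.

We state the errors of rules for exact rows and products. For every rule below, sufficiently small difference steps add at most $\epsilon/(24(H+1))$ to the expected error, and Algorithm 1 uses such steps.

### 2.2. Convergence Result

**Lemma 2.1.** *Let Assumption 1.1 hold, and let one application of $\mathcal Q_j$ use at most $t_j$ calls. Suppose that $\mathcal Q_H$ has expected error at most $\epsilon/48$ on every $J(x)$. Suppose also that, for $j<H$, the rule $\mathcal Q_j$ has expected error at most $\delta_j\|x-x'\|$ on every $J(x)-J(x')$, where $\sum_{j<H}2^j\delta_j\le1/4$. Then Algorithm 1 uses at most*
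$$t_H+M\sum_{j=0}^H2^{-j}t_j\tag{2}$$
*calls. Its output satisfies $\pi(\hat x)\le\epsilon$ with probability at least $2/3$, and surely if the rules are deterministic.*

*Proof.* At most $2^{-j}M$ positive indices below $M$ are divisible by $2^j$, which gives (2).

Let $e_k:=\|g_k-\nabla f(x_k)\|$. The recursion in step 2 removes the lowest nonzero binary digit of $k$. Hence $g_k-\nabla f(x_k)$ is a sum of errors with at most one term from each rule. Since $\|x_k-x_{k-2^j}\|\le2^j\eta$,
$$\mathbb E\,e_k\le\frac\epsilon{48}+\frac\eta4+\frac\epsilon{24}=\frac\epsilon{12}.$$
The choice of $s_k$ gives $\nabla f(x_k)^Ts_k\le-\pi(x_k)+2e_k$. As $\nabla f$ is $2$-Lipschitz,
$$f(x_{k+1})\le f(x_k)-\eta\pi(x_k)+2\eta e_k+\eta^2.$$
Summing, and using $f\ge0$ and $f(x_0)\le1$, we obtain
$$\frac1M\sum_{k<M}\mathbb E\,\pi(x_k)\le\frac1{\eta M}+\frac\epsilon6+\eta\le\frac\epsilon3.$$
Markov's inequality proves the randomized claim. With deterministic rules, $|g_k^Ts_k|$ is within $\epsilon/12$ of $\pi(x_k)$ for every $k$, so $\pi(\hat x)\le\epsilon/3+\epsilon/6$. ∎

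## 3. Gradient Approximation Using Surrogates across Data Points

### 3.1. Known Features

We use the following case of the main theorem of Dolbeault and Cohen [8]. For every $m$-dimensional subspace $V\subseteq\mathbb R^p$, there is a random linear map $\Pi:\mathbb R^p\to V$, given by a weighted least-squares fit on at most $Cm$ coordinates, such that
$$\mathbb E\|u-\Pi u\|^2\le C\min_{v\in V}\|u-v\|^2\quad\text{for all }u\in\mathbb R^p.\tag{3}$$
Here $C$ is an absolute constant.

**Lemma 3.1.** *Let $V\subseteq\mathbb R^p$ have dimension at most $m$. There are rules with the following properties for every $\Delta$ and every matrix $P$ with columns in $V$.*

*(a) A deterministic rule reads at most $m+1$ rows and has error at most twice the largest row norm of $\Delta-P$.*

*(b) A randomized rule reads at most $Cm$ rows and has expected error at most $C\|\Delta-P\|_F/\sqrt{pm}$.*

*Proof.* (a) Apply Carathéodory's theorem to the rows of a basis matrix of $V$. It gives a probability vector $\varpi$ with at most $m+1$ nonzero entries such that $\varpi^Tv=\frac1p\sum_iv_i$ for all $v\in V$. The rule $\Delta^T\varpi$ is exact on $P$, and its error on $\Delta-P$ is a difference of two averages of rows.

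(b) Take the mean row of $\Pi\Delta$ and add the average of $m$ independent, uniformly chosen rows of $\Delta-\Pi\Delta$. Given $\Pi$, the mean squared error is at most $\|\Delta-\Pi\Delta\|_F^2/(pm)$. Now apply (3) to each column. ∎

Both rules form a linear combination of rows whose weights are known before the rows are read. The difference steps can therefore be chosen as Section 2.1 requires.

**Lemma 3.2.** *Let Assumptions 1.1 and 1.2 hold. In either case of (1), and for every integer $m\ge1$, there is a rule that uses at most $Cnm$ calls and has expected error at most $Cm^{-a}$ on $J(x)$ and at most $Cm^{-b}\|x-x'\|$ on $J(x)-J(x')$.*

*Proof.* Partition $[0,1]^d$ into $\lceil m^{1/d}\rceil^d$ equal cubes. Let $V$ consist of the vectors $(P_1(w_i)-y_iP_2(w_i))_{i\in[p]}$, where $P_1$ and $P_2$ are polynomials of degree less than $\alpha$ on each cube. Then $\dim V\le Cm$.

Row $i$ of $J(x)$ is $\nabla(\phi^2/2)(x,w_i)-y_i\nabla\phi(x,w_i)$. Taylor expansion in $w$ on each cube gives a matrix with columns in $V$ whose rows are within $Cm^{-\alpha/d}$ of those of $J(x)$. In the same way, the rows of $J(x)-J(x')$ are approximated within $Cm^{-\beta/d}\|x-x'\|$; for $\beta=0$, use the zero matrix. Lemma 3.1 completes the proof. ∎

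We can now prove the main upper bound.

**Theorem 3.3.** *In either case of (1), for all $n,p\ge1$ and $\epsilon\in(0,1]$,*
$$\mathcal N\le\begin{cases}Cn\epsilon^{-2}K^{(1-b)_+}&\text{if }b\ne1,\\ Cn\epsilon^{-2}\log^2(2K)&\text{if }b=1.\end{cases}$$

*Proof.* Set $H:=\lfloor b\log_2K\rfloor$. If $K=p$, let $\mathcal Q_H$ read all rows. Otherwise, take the rule of Lemma 3.2 with $m=\lceil C_1K\rceil$, where $C_1$ is a large constant. Its expected error is at most $\epsilon/48$, and $t_H\le CnK$. Since $K^b\le K^a\le1/\epsilon$, its contribution to (2) is at most
$$CnK+CnMK^{1-b}\le Cn\epsilon^{-2}K^{1-b}.$$
If $H=0$, we are done. Otherwise $b>0$, and for $j<H$ we define
$$\tau_j:=\begin{cases}2^{-(H-j)(1-b)/2}&\text{if }b<1,\\1/H&\text{if }b=1,\\2^{-j(b-1)/2}&\text{if }b>1,\end{cases}\qquad m_j:=\big\lceil(C_12^j/\tau_j)^{1/b}\big\rceil.$$
Let $\mathcal Q_j$ be the rule of Lemma 3.2 with $m=m_j$. Then $2^j\delta_j\le C\tau_j/C_1$ and $\sum_j\tau_j\le C$, so Lemma 2.1 applies for large $C_1$.

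It remains to bound $\sum_{j<H}2^{-j}m_j$. In the three cases, its terms are at most
$$C\,2^{H(1-b)/b}\,2^{-(H-j)(1-b)/(2b)},\qquad CH,\qquad C\,2^{-j(b-1)/(2b)}.$$
The sums are therefore at most $CK^{1-b}$, $CH^2$, and $C$, respectively. ∎

### 3.2. Unknown Features

The features were used only to choose $V$. A suitable subspace can instead be found from a few products $\Delta z$, whose cost has no factor $n$.

**Lemma 3.4.** *For every integer $m\ge1$, there is a randomized rule that uses at most $C(n+p)m$ calls, makes no use of the values $w_i$, and has expected error at most $C\|\Delta-P\|_F/\sqrt{pm}$ for every $P$ of rank at most $m$.*

*Proof.* If $m\ge\min\{n,p\}$, read all rows. Otherwise, draw a standard Gaussian $Z\in\mathbb R^{n\times(2m+1)}$, compute $Y=\Delta Z$, and apply Lemma 3.1(b) with the column space of $Y$.

The error analysis follows [11]. Let $U\in\mathbb R^{n\times m}$ contain the leading right singular vectors of $\Delta$. Set $\Delta':=\Delta(I-UU^T)$ and $X:=(U^TZ)^\dagger U^T$. Then $\|\Delta'\|_F\le\|\Delta-P\|_F$ and
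$$\Delta-YX=\Delta'-\Delta'ZX.$$
The inverse Wishart formula gives $\mathbb E\|X\|_F^2=m/((2m+1)-m-1)=1$. Since $\Delta'Z$ is independent of $U^TZ$, we get $\mathbb E\|\Delta'ZX\|_F^2=\|\Delta'\|_F^2$. Thus $\mathbb E\|\Delta-YX\|_F\le2\|\Delta-P\|_F$, and Lemma 3.1(b) gives the claim.

A finite-difference error of Frobenius norm at most $\delta$ in $Y$ adds at most $\delta\,\mathbb E\|X\|_F\le\delta$ to the last expectation, so it can be made as small as required. ∎

**Theorem 3.5.** *Algorithm 1 can be run with calls at the data points only, addressed by their indices, so that it succeeds with probability at least $2/3$ within the following budgets.*

*(a) Under Assumptions 1.1 and 1.2, the randomized bounds of Theorem 3.3 hold with $n+p$ in place of $n$.*

*(b) Suppose that Assumption 1.1 holds and that, for a known $\nu\ge1$,*
$$\|J(x)-J(x')\|_*\le\nu\sqrt p\,\|x-x'\|\quad\text{for all }x,x'\in\Omega.\tag{4}$$
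*Then $C\big(np+(n+p)\,\nu\,\epsilon^{-2}\log^2(2p)\big)$ calls suffice.*

*Proof.* The approximating matrices in the proof of Lemma 3.2 have rank at most $Cm$. Hence Lemma 3.4 can replace Lemma 3.2 in the proof of Theorem 3.3, which gives (a).

For (b), the best rank-$m$ approximation of $\Delta$ has Frobenius error at most $\|\Delta\|_*/\sqrt m$. The rule of Lemma 3.4 thus has expected error at most $C\nu\|x-x'\|/m$. Take $H=\lceil\log_2p\rceil$, let $\mathcal Q_H$ read all rows, set $m_j=\lceil C_1\nu H2^j\rceil$ for $j<H$, and apply Lemma 2.1. ∎

Under Assumption 1.1, condition (4) always holds with $\nu=2\sqrt p$. It holds with $\nu=2\sqrt k$ if every difference $J(x)-J(x')$ has rank at most $k$, even if the column spaces vary with $x$ and $x'$.

## 4. Lower Bounds

We construct an objective with $N$ stages. At each stage, the direction that leads onward can be seen only near a hidden point, which is the mean of $q$ hidden vectors. A call reveals one linear measurement of one of these vectors. Each stage therefore costs order $nq$ calls.

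### 4.1. Construction of the Hard Functions

Let $r:=\lfloor n/2\rfloor$ and write $x=(u,\xi)\in\mathbb R^{n-r}\times\mathbb R^r$. Set $\gamma:=1$ in the deterministic case and $\gamma:=\sqrt q$ in the randomized case.

An *admissible instance* consists of orthonormal vectors $v_1,\dots,v_N\in\mathbb R^{n-r}$ and matrices $G_1,\dots,G_N\in\mathbb R^{q\times r}$, with rows $G_{j,i}^T$, such that
$$\|G_j\|\le3\sqrt q\quad\text{and}\quad\|G_{j,i}\|\le3\gamma.$$
Put $z_j:=v_j^Tu$ and $\mu_j:=\frac1q\sum_iG_{j,i}$. Then $\|\mu_j\|\le3$.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Define
$$B_j(z):=S\Big(1-\sum_{l<j}(6-z_l)_+^2\Big)S(4-|z_j|),\qquad\zeta_R(y):=S\big(2-\|y\|/R\big).$$
The support of $B_j$ lies in $\{|z_j|\le4\text{ and }z_l\ge5\text{ for all }l<j\}$, so these supports are disjoint. The functions $B_j$, their gradients, and the Lipschitz constants of their gradients are bounded by an absolute constant. The cutoff $\zeta_R$ equals one for $\|y\|\le R$ and zero for $\|y\|\ge2R$. Now set
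$$h_0(x):=\frac\lambda{20}\|u\|^2+\frac12\|\xi\|^2-\zeta_R(u)\sum_{j=1}^N\Big(\rho(z_j)+\lambda B_j(z)\,\zeta_{1/8}(\xi-\mu_j)\,z_j\Big),$$
$$h_i(x):=-\zeta_R(u)\,\zeta_D(\xi)\sum_{j=1}^NB_j(z)\,G_{j,i}^T\xi\quad(i\in[q]),\qquad h:=h_0+\frac1q\sum_{i=1}^qh_i.$$
The quantities $D,\lambda,\rho,R$ are chosen in this order.

1. Let $D:=4+6\|S'\|_\infty$. Then $\xi\mapsto\zeta_D(\xi)\mu_j^T\xi$ has gradient norm at most $D-1$.
2. Choose $\lambda>0$ with $\lambda/2+24\lambda\|S'\|_\infty<1/8$.
3. The sum $\sum_jB_j(z)\big(\zeta_D(\xi)\mu_j^T\xi+\lambda\zeta_{1/8}(\xi-\mu_j)z_j\big)$ has gradient norm at most an absolute constant $C_2$. Let $\rho$ be smooth, bounded, and nondecreasing, with $\rho=0$ on $[-1,1]$ and $\rho'(t)\ge C_2+2$ for $3\le|t|\le6$.
4. Let $R:=C_3\sqrt N$ for a sufficiently large absolute constant $C_3\ge1$.

**Lemma 4.1.** *Every admissible instance has the following properties, with absolute constants.*

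*(a) One has $h_0(0)=0$ and $h_0\ge-CN$, and $\nabla h_0$ is $C$-Lipschitz.*

*(b) For $i\in[q]$, one has $h_i(0)=0$, and $|h_i|$, $\|\nabla h_i\|$, and the Lipschitz constant of $\nabla h_i$ are at most $C\gamma$. For any $c_i\in[0,2]$, the function $\frac1q\sum_{i=1}^qc_ih_i^2$ and its gradient are bounded by $C$.*

*(c) If $\|\nabla h(x)\|<\lambda/2$, then $\|u\|<R$ and $z_j\ge6$ for all $j\in[N]$.*

*Proof.* The sum in $h_0$ is bounded by $CN$. Its gradient is bounded by $C\sqrt N$ and is $C$-Lipschitz. The first and second derivatives of $\zeta_R$ are $O(1/R)$ and $O(1/R^2)$. This gives (a).

Part (b) follows from the disjoint supports of the $B_j$. For its last claim, note that
$$\frac1q\sum_ic_ih_i^2=\zeta_R^2\zeta_D^2\sum_jB_j^2\;\xi^T\Big(\frac1qG_j^T\operatorname{diag}(c_i)G_j\Big)\xi,$$
where each matrix in parentheses has norm at most $18$.

For (c), the vector $\nabla_uh-\lambda u/10$ has norm at most $C\sqrt N$, with $C$ independent of $C_3$. Hence $\|u\|<R$ if $C_3$ is large, and $\zeta_R=1$ near $u$. Suppose that $j$ is the first index with $z_j<6$, and let $\partial_j$ denote the derivative along $v_j$.

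If $z_j<-6$, all $B_l$ vanish near $z$, so $\partial_jh\le\lambda z_j/10<-\lambda/2$.

If $3\le|z_j|\le6$, the choice of $\rho$ gives $\partial_jh\le0.6\lambda-2<-\lambda/2$.

If $|z_j|<3$, then $B_j=1$, also under small changes of $z_j$, and the other $B_l$ vanish near $z$. Therefore
$$\nabla_\xi h=\xi-\nabla_\xi\big(\zeta_D(\xi)\mu_j^T\xi\big)-\lambda z_j\nabla\zeta_{1/8}(\xi-\mu_j).$$
The last term has norm at most $24\lambda\|S'\|_\infty$. The choices of $D$ and $\lambda$ give first $\|\xi\|<D$, and then $\|\xi-\mu_j\|<1/8$. Thus $\zeta_{1/8}(\xi-\mu_j)=1$ and $\partial_jh\le0.3\lambda-\lambda<-\lambda/2$.

Each case contradicts $\|\nabla h(x)\|<\lambda/2$. ∎

### 4.2. The Cost of Passing the Stages

In this subsection, a *query* is a pair $(x,i)$ with $i\in[q]$, and its answer is $(h_0(x),h_i(x))$. We use the standard bound
$$\mathbb P\big(|e^Ty|>t\|y\|\big)\le2\exp(-kt^2/2)\tag{5}$$
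for a fixed $y$ and a uniformly random unit vector $e$ in a $k$-dimensional subspace.

**Lemma 4.2.** *Let $L:=\lfloor qr/32\rfloor$ and suppose that $n\ge CN\log(2Nqn)$. In the randomized case, suppose also that $q\le r$. For every algorithm that makes fewer than $NL$ queries, there is an admissible instance on which its output satisfies $\|\nabla h(\hat x)\|\ge\lambda/2$. This holds surely in the deterministic case and with probability at least $0.9$ in the randomized case.*

*Proof.* Add queries so that there are exactly $NL$ of them, the last being at $\hat x$. Split them into $N$ consecutive phases of length $L$. Call a query $(u,\xi,i)$ in phase $j$ *harmless* if

- $\|\xi-\mu_j\|\ge1/4$, and
- either $\|u\|\ge2R$, or $|v_l^Tu|\le1$ for all $l\ge j$.

The *truncated answer* in phase $j$ is obtained by replacing $v_j,\dots,v_N$ with zero in the formulas. It depends on the instance only through $(v_l,G_l)_{l<j}$ and the number $G_{j,i}^T\xi$.

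For a harmless query, the true and truncated answers agree. This is clear if $\|u\|\ge2R$. Otherwise, in both computations, $\rho(z_l)=0$ for $l\ge j$, $B_l=0$ for $l>j$, the factor $S(4-|z_j|)$ equals one, and $\zeta_{1/8}(\xi-\mu_j)=0$.

Consequently, if all queries of a run with truncated answers are harmless, that run is also the true run. Its last query then has $\|u\|\ge2R$ or $|z_N|\le1$, and Lemma 4.1(c) gives the conclusion. It remains to make all queries harmless.

At any time in phase $j$, let $P_i$ be the orthogonal projector onto the orthogonal complement of the vectors $\xi$ queried so far in that phase with index $i$. With $\bar P:=\frac1q\sum_iP_i$,
$$0\preceq\bar P\preceq I\quad\text{and}\quad\operatorname{tr}(I-\bar P)\le L/q\le r/32.\tag{6}$$

*Deterministic case.* During phase $j$, give truncated answers with $G_{j,i}^T\xi=0$. At the end of the phase, set $G_{j,i}:=P_ie$ for a unit vector $e\in\mathbb R^r$. This choice is admissible and consistent with the answers, and $\mu_j=\bar Pe$.

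For uniformly random $e$, (6) gives $\mathbb E\|e-\mu_j\|^2\le1/32$. Thus $\|e-\mu_j\|\le1/4$ with probability at least $1/2$. For a fixed $\xi$, the event $\|e-\xi\|<1/2$ implies $e^T\xi>\frac{\sqrt3}2\|\xi\|$, so by (5) it has probability at most $2\exp(-3r/8)$. Hence some $e$ gives $\|\xi-\mu_j\|\ge1/4$ for all $L$ queries of the phase.

Next choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ such that $|v_j^Tu|\le1$ for every query made so far with $\|u\|<2R$. By (5), a random choice violates any one of these at most $NL$ conditions with probability at most $2\exp(-cn/N)$. The hypothesis on $n$ ensures that a suitable $v_j$ exists. After $N$ phases, all queries are harmless.

*Randomized case.* Draw $(v_1,\dots,v_N)$ uniformly among orthonormal frames. Independently, draw the entries of all $G_j$ as independent centered Gaussians with variance $q/r$. Since $q\le r$, the standard bound on the norm of a Gaussian matrix gives $\|G_j\|\le3\sqrt q$ except with probability $\exp(-r/2)$. This also implies the required bound on the rows.

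Fix the seed of the algorithm and consider the run with truncated answers. A query in phase $j$ is determined by $v_1,\dots,v_{j-1}$ and the matrices. Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. By (5), the second condition for harmlessness fails with probability at most $2N\exp(-cn/N)$.

For the first condition, condition on $(v_l,G_l)_{l<j}$ and the numbers $G_{j,i}^T\xi$ from the earlier queries of phase $j$. These determine the next query. Each of these numbers is a linear measurement of one row, chosen on the basis of earlier information. By induction on the queries, the rows of $G_j$ are therefore conditionally independent Gaussians with covariances $(q/r)P_i$. So $\mu_j$ is conditionally Gaussian with covariance $\bar P/r$.

By (6), at least $r/2$ eigenvalues of $\bar P$ are at least $15/16$. The Gaussian measure of a ball of given radius is largest when the ball is centered at the mean. Hence
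$$\mathbb P\big(\|\xi-\mu_j\|<1/4\big)\le\mathbb P\big(\chi^2_{\lceil r/2\rceil}\le r/15\big)\le\exp(-cr).$$
By a union bound, with probability at least $0.9$ the instance is admissible and all $NL$ queries are harmless. Averaging over seeds and then selecting one instance completes the proof. ∎

### 4.3. Embedding in a Least-Squares Problem

We next turn these functions into a simulator. The parameter $\kappa$ sets the size of the gradient of $f$, and $\ell$ sets the length of a stage.

**Lemma 4.3.** *Let $q\in[p]$, $0<\kappa\le c$, $\kappa\gamma\le\ell\le1$, and $n\ge C\kappa^{-2}\log(q/\kappa)$. Let $\Omega=\mathbb R^n$ and $x_0=0$. There are data with the following property. For every algorithm that makes at most $cnq/(\kappa\ell)$ calls, there is a simulator with $f(0)=1/2$ for which $\|\nabla f(\hat x)\|\ge\lambda\kappa/4$, surely in the deterministic case and with probability at least $0.9$ in the randomized case. This simulator satisfies, for both choices of $\psi$,*
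$$|\nabla\psi(x,\cdot)-\nabla\psi(x',\cdot)|_0\le C\|x-x'\|,\qquad|\nabla\psi(x,\cdot)|_\alpha\le C\kappa\gamma q^{\alpha/d},$$
$$|\nabla\psi(x,\cdot)-\nabla\psi(x',\cdot)|_\beta\le C\big(1+\kappa\gamma q^{\beta/d}/\ell\big)\|x-x'\|,$$
*and every $J(x)-J(x')$ has rank at most $2q+1$.*

*Proof.* Let $\chi_1,\dots,\chi_q:[0,1]^d\to[0,1]$ be disjointly supported translates of a smooth bump of width $cq^{-1/d}$ that equals one near its center. For vectors $a_i$ and $s\in\{0,\alpha,\beta\}$, scaling gives
$$\Big|\sum_ia_i\chi_i\Big|_s+\Big|\sum_ia_i\chi_i^2\Big|_s\le Cq^{s/d}\max_i\|a_i\|.\tag{7}$$
Set all observations to zero, and place at least $\lfloor p/q\rfloor$ features in each set $\{\chi_i=1\}$. Then $\omega_i:=\frac qp\sum_{l=1}^p\chi_i(w_l)\ge1/2$.

Let $N:=\lfloor c/(\kappa\ell)\rfloor$, with $c$ so small that $2\kappa\ell h_0\ge-1/2$. For small $\kappa$, we have $1\le N\le\kappa^{-2}$. Define
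$$A(x):=\sqrt{1+2\kappa\ell\,h_0(x/\ell)},\qquad E_i(x):=\frac{\kappa\ell}{\omega_i}h_i(x/\ell),\qquad\phi(x,w):=A(x)+\sum_{i=1}^q\chi_i(w)\frac{E_i(x)}{A(x)}.$$
Then
$$\frac{\phi^2}2=\frac{A^2}2+\sum_i\chi_iE_i+\frac12\sum_i\chi_i^2\frac{E_i^2}{A^2}.\tag{8}$$

The function $A^2$ is at least $1/2$, and its gradient has Lipschitz constant at most $C\kappa/\ell\le C$. A nonnegative function on $\mathbb R^n$ with a $C$-Lipschitz gradient has squared gradient norm at most $2C$ times its value. It follows that $A$ and $1/A$ have bounded, Lipschitz gradients, with absolute constants.

By Lemma 4.1(b) and $\kappa\gamma\le\ell\le1$, the gradients of $E_i$, $E_i/A$, and $E_i^2/A^2$ are bounded by $C\kappa\gamma$ and have Lipschitz constants at most $C\kappa\gamma/\ell$. Together with (7) and (8), this proves the three smoothness bounds. By (8), the rows of $J(x)-J(x')$ lie in the span of $2q+1$ vectors.

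Averaging (8) over the data gives
$$f(x)=\frac12+\kappa\ell\,h(x/\ell)+\frac{(\kappa\ell)^2}{2A(x)^2}\cdot\frac1q\sum_{i=1}^qc_ih_i(x/\ell)^2,\qquad0\le c_i\le\frac1{\omega_i}\le2.$$
Thus $f(0)=1/2$, and Lemma 4.1(b) gives $\|\nabla f(x)-\kappa\nabla h(x/\ell)\|\le C\kappa^2\le\lambda\kappa/4$.

Each $w$ lies in the support of at most one bump, so one query in the sense of Lemma 4.2 answers one call. The hypotheses of that lemma hold; in the randomized case, $\kappa\gamma\le1$ gives $q\le\kappa^{-2}\le r$. Since $NL\ge cnq/(\kappa\ell)$, the claim follows. ∎

We can now prove the main lower bound.

**Theorem 4.4.** *Let $\epsilon\le c$ and $n\ge C\epsilon^{-2}\log(1/\epsilon)$.*

*(a) In either case of (1), and for every $p\ge1$, one has $\mathcal N\ge cn\epsilon^{-2}K^{(1-b)_+}$.*

*(b) If $1\le\nu\le\min\{\sqrt p,1/\epsilon\}$, then every randomized algorithm that succeeds with probability at least $2/3$ on all instances satisfying Assumption 1.1 and (4) needs a budget of at least $cn\nu\epsilon^{-2}$ calls.*

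*Proof.* Set $\kappa:=5C_4\epsilon/\lambda$, where $C_4\ge1$ is a constant fixed below.

(a) Let $q:=\lfloor\min\{p,\kappa^{-1/a}\}\rfloor$ if $b<1$, and $q:=1$ otherwise. Let $\ell:=\kappa q^b$. In both cases of (1),
$$\kappa\gamma\le\kappa\gamma q^{\beta/d}=\ell\le\kappa\gamma q^{\alpha/d}=\kappa q^a\le1.$$
The simulators of Lemma 4.3 therefore satisfy the derivative bounds of Assumptions 1.1 and 1.2 up to a factor independent of $\kappa$ and $q$. For large $C_4$, the rescaled simulators $\phi(x/C_4,w)$ satisfy both assumptions.

After this rescaling, the gradient norm at the output is at least $\lambda\kappa/(4C_4)>\epsilon$, with the probability stated in Lemma 4.3. Hence
$$\mathcal N\ge\frac{cnq}{\kappa\ell}=cn\kappa^{-2}q^{1-b}\ge cn\epsilon^{-2}K^{(1-b)_+}.$$

(b) Take $q:=\lfloor\min\{\nu,1/\kappa\}^2\rfloor$ and $\ell:=\kappa\sqrt q$. By the rank bound in Lemma 4.3,
$$\|J(x)-J(x')\|_*\le\sqrt{2q+1}\,\|J(x)-J(x')\|_F\le C\nu\sqrt p\,\|x-x'\|.$$
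The same rescaling yields Assumption 1.1 and (4). The resulting lower bound is $cn\kappa^{-2}\sqrt q\ge cn\nu\epsilon^{-2}$. ∎

Part (a) and Theorem 3.3 establish the table in Section 1.1. Under the hypotheses of part (b), Theorem 3.5(b) is optimal up to its logarithmic factor whenever $p\le\min\{n,\nu\epsilon^{-2}\}$.

## 5. Conclusion

For nonconvex data fitting with many unknowns and a simulator that is Hölder smooth in its features, we determined the worst-case number of calls for deterministic and randomized algorithms. The bounds match up to constants, except for a squared logarithm at one critical smoothness in each case. The optimal method applies surrogates to the *change* in the gradients since an earlier iterate, which is why second derivatives govern the savings.

The analysis assumes exact simulator values and known smoothness constants, and we have not tested the method numerically. It leaves open the logarithmic gap, the complexity when $n$ is small relative to $\epsilon^{-2}$, and the price of unknown features when $p$ is much larger than $n$.
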